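# Decoupling the trace exponential of a sum of dependent random matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $S$ be the sum of a bounded adapted sequence of Hermitian $d\times d$ matrices, $T$ the sum of its conditionally independent tangent sequence, and $\tau$ the normalized trace. For $d=1$, de la Peña proved that $Ee^{S}\le\sqrt{Ee^{2T}}$. We determine what becomes of this inequality for matrices. No constant can take the place of 2, even for $d=2$, but a random variable can: there is an explicit $\xi$, independent of the matrices, such that in every dimension

$$(*)\qquad E\,\tau e^{S}\le\sqrt{E\,\tau e^{\xi T}}.$$

The moment generating function of $|\xi|$ grows doubly exponentially, like that of a Poisson variable, and this growth is necessary. The best constant in the two-sided inequality $E\,\tau\cosh S\le\sqrt{E\,\tau\cosh cT}$ is asymptotic to $4\log d/\log\log d$. For $p\ge4$, the best dimension-free constant comparing $(E\tau|S|^p)^{1/p}$ with $(E\tau|T|^p)^{1/p}$ is of order $p/\log p$. We also show that decoupling can turn the classical convolution of spectral distributions into their free convolution.

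*Key words:* Decoupling, tangent sequences, random matrices, free convolution, Rosenthal's inequality.

RÉSUMÉ. – Nous étudions l'inégalité exponentielle de découplage de de la Peña pour les suites adaptées et bornées de matrices hermitiennes. Elle reste vraie en toute dimension si la constante 2 est remplacée par une variable de type Poisson. Nous déterminons l'asymptotique de la meilleure constante dans sa version bilatère, ainsi que l'ordre de la meilleure constante pour les moments d'ordre $p\ge4$.

## 0. INTRODUCTION

De la Peña [5] showed that the sum $S$ of any adapted real sequence and the sum $T$ of its decoupled version satisfy

$$Ee^{\lambda S}\le\sqrt{Ee^{2\lambda T}}.\tag{0.1}$$

By making $\lambda$ random he obtained many further inequalities, including one for Hilbert space valued sums. Applying (0.1) to each entry and averaging, one sees that it also holds for diagonal matrices of any size, with $\tau e^{\lambda S}$ and $\tau e^{2\lambda T}$ in place of the exponentials. The trace exponential is the basic tool of matrix concentration, so it is natural to ask what happens for general Hermitian matrices. We have not found this question in the literature.

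The inequality fails, and we measure by how much. Theorem 1 restores it in all dimensions by making $\lambda$ random on the right-hand side only. Theorem 2 gives the exact asymptotic cost of keeping a deterministic constant in its two-sided form. Theorem 3 gives the cost for moments.

The closest earlier results concern moments. Hitczenko [9] proved that $\|S\|_p\le C\|T\|_p$ for real variables, with $C$ independent of $p\ge1$; see [6] for the best constant when $p=2$. The same bound follows in commutative $L_p$ spaces. For the Schatten class of exponent $p$, the decoupling constant is at most the UMD constant (see Cox and Veraar [3]), which is of order $p$ by Randrianantoanina [16]. Theorem 3 shows that the true order lies strictly between these two. The dependence of decoupling constants on the dimension has been studied for dyadic martingales in $\ell_\infty^d$ by Cox and Geiss [2]. The growth in Theorem 2 has a different cause, since for diagonal matrices its constant is 2.

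On the way we prove the Burkholder–Rosenthal inequality for bounded matrix valued martingales with a constant of order $p/\log p$. This is the optimal order already for scalars (Hitczenko [8]). The general noncommutative inequality of Junge and Xu [10] is known with a constant of order $p$ [17]. For independent summands, see Junge and Zeng [11].

Section 1 contains the examples on which all the lower bounds rest.

## 1. DEFINITIONS AND EXAMPLES

Throughout, $X_1,\dots,X_n$ are Hermitian $d\times d$ random matrices adapted to $\{\mathcal F_j\}$, with $\mathcal F_0$ trivial. *They are assumed bounded.* No constant will depend on the bound or on $n$. We write $E_j=E(\,\cdot\,|\mathcal F_j)$, $\mathcal G=\mathcal F_n$ and $\tau=d^{-1}\mathrm{tr}$. The operator norm is $\|\cdot\|$ and the semidefinite order is $\preceq$.

DEFINITION 1. — *A sequence $\{Y_j\}$ is a* decoupled version *of $\{X_j\}$ if, given $\mathcal G$, the $Y_j$ are independent and $Y_j$ has the law $\mu_j=\mathcal L(X_j|\mathcal F_{j-1})$.*

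Such a sequence exists on an enlarged probability space [13]. We put

$$S=\sum_jX_j,\qquad T=\sum_jY_j,\qquad A=\sum_jE_{j-1}X_j=E(T|\mathcal G).$$

The first example shows that the literal analogue of (0.1) is false for $d=2$, whatever the constants. It uses binary search to place in the plane the kind of tree that shows that $c_0$ fails to decouple (Garling [7]).

*Example* 1. – Let $\varepsilon_j$ be independent random signs, $\theta_j=\sum_{i\le j}3^{-i}\varepsilon_i$, and $v=(1,\theta_n)^{\mathsf T}/\sqrt{1+\theta_n^2}$. Put

$$X_j=\frac{3^j\varepsilon_j}{\sqrt n}\begin{pmatrix}-\theta_{j-1}&1/2\\1/2&0\end{pmatrix}\quad(j\le n),\qquad X_{n+1}=-R(I-vv^{\mathsf T}).$$

Then $\langle Sv,v\rangle=n^{-1/2}\sum w_j$, where

$$w_j=\frac{3^j\varepsilon_j(\theta_n-\theta_{j-1})}{1+\theta_n^2}\in[2/5,\,3/2].$$

For $j\le n$, one obtains $Y_j$ by replacing the leading factor $\varepsilon_j$ with a new sign $\varepsilon_j'$, while $Y_{n+1}=X_{n+1}$. As $R\to\infty$, the largest eigenvalue of $T$ tends to $n^{-1/2}\sum\varepsilon'_j\varepsilon_jw_j$. The probability space is finite, so we may fix $R$ such that the error is always at most 1. Then

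$$E\tau e^{\lambda T}\le e^{\lambda+9\lambda^2/8}\quad\text{for all }\lambda>0,\qquad\text{but}\qquad \tau e^S\ge\tfrac12e^{2\sqrt n/5}.$$

In this example $T$ has a very large negative eigenvalue. The next result exhibits a second obstruction, which remains when both ends of the spectrum are controlled.

PROPOSITION 1. — *Let $\nu_1,\dots,\nu_n$ be compactly supported probability measures on the line. For each $m$ there is an adapted sequence $X_1,\dots,X_n$ of size $m^n$, whose terms commute on every sample path, with the following property. As $m\to\infty$, the spectral distribution of $S$ tends to $\nu_1*\dots*\nu_n$ and that of $T$ tends to the free convolution $\nu_1\boxplus\dots\boxplus\nu_n$, weakly in probability.*

*Proof.* — Choose uniformly bounded Hermitian $m\times m$ matrices whose spectral distributions tend to the $\nu_j$. Let $B_j$ be the $j$-th of them, acting on the $j$-th factor of $(\mathbb C^m)^{\otimes n}$. Let $U_1,\dots,U_n$ be independent, where $U_j$ is a Haar unitary acting on the last $n-j+1$ factors. With $\mathcal F_j=\sigma(U_1,\dots,U_j)$, put

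$$X_j=(U_1\cdots U_j)B_j(U_1\cdots U_j)^*.$$

Since $U_i$ commutes with $B_j$ for $i>j$, we have $X_j=UB_jU^*$ with $U=U_1\cdots U_n$. This proves the assertions about the $X_j$ and $S$.

To obtain $Y_j$, replace $U_j$ in $X_j$ by an independent copy $U_j'$. Then

$$T=U_1'B_1U_1'^*+U_1(I\otimes\widetilde T)U_1^*,$$

where $\widetilde T$ is the decoupled sum built from $\nu_2,\dots,\nu_n$. Voiculescu's theorem [19] states that if two uniformly bounded sequences of Hermitian matrices have limiting spectral distributions $\nu,\nu'$, and one of them is conjugated by a Haar unitary, then the spectral distribution of their sum tends in probability to $\nu\boxplus\nu'$. Apply it conditionally on the second term, which is independent of $U_1'$, and use induction on $n$. ∎

A Poisson law has unbounded support, whereas a free Poisson law has compact support. The following example makes this difference quantitative.

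*Example* 2. – Fix integers $k,r\ge1$ and $m\ge2$. Let $H_0=\mathbb C^{rm^k}$. For $j=1,\dots,k$, draw a uniformly distributed subspace $H_j$ of $H_{j-1}$ of dimension $rm^{k-j}$, and let $X_j$ be the projection onto $H_j$. Then $Y_j$ is the projection onto a second, conditionally independent draw $H'_j\subset H_{j-1}$. A fraction $m^{-k}$ of the eigenvalues of $S$ equal $k$. On the other hand, $0\preceq T\preceq kI$ and

$$P\Big(\|T\|>\big(1+18\sqrt{k/m}\big)^2\Big)\le ke^{-r}.\tag{1.1}$$

To prove (1.1), put $\eta=9/\sqrt m$ and $r_j=\dim H_j$, and condition on $\mathcal G$. Write $H_j'=UH_j$, with $U$ a Haar unitary of $H_{j-1}$. For unit vectors $x,y\in H_j$,

$$P(|\langle Ux,y\rangle|>\eta/2)=(1-\eta^2/4)_+^{mr_j-1}\le e^{-10r_j}.$$

The unit sphere of $H_j$ has a $1/4$-net with at most $9^{2r_j}$ points, and $\|Y_jX_j\|$ is at most twice the maximum of $|\langle Ux,y\rangle|$ over pairs from the net. Hence $P(\|Y_jX_j\|>\eta)\le9^{4r_j}e^{-10r_j}\le e^{-r}$.

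Suppose that $\|Y_jX_j\|\le\eta$ for all $j$. The number $t=\|T\|\ge1$ is the supremum of $|\sum z_j|^2$ over $z_j\in H_j'$ with $\sum|z_j|^2\le1$. The vector $\sum_{i>j}z_i$ lies in $H_j$ and has length at most $\sqrt t$. Therefore

$$\Big|\sum_j z_j\Big|^2\le1+2\sum_j\Big|\Big\langle z_j,\sum_{i>j}z_i\Big\rangle\Big|\le1+2\eta\sqrt{kt}.$$

It follows that $\sqrt t\le1+2\eta\sqrt k$, which proves (1.1).

## 2. MAIN INEQUALITIES

We use three known facts.

**(a)** If a continuous function $f$ is convex, or nondecreasing, then so is $H\mapsto\tau f(H)$. The function $\varphi(H)=\log\tau e^H$ satisfies the Gibbs formula

$$\varphi(H)=\max\{\tau(\rho H)-D(\rho):\ \rho\succeq0,\ \tau\rho=1\},\qquad D(\rho)=\tau(\rho\log\rho)\in[0,\log d].$$

The maximum is attained at $\rho=e^H/\tau e^H$. In particular, $\varphi$ is convex and $\varphi(\lambda H)/\lambda$ is nondecreasing in $\lambda>0$.

**(b)** If $H$ is $\mathcal F_{j-1}$-measurable and $H,X$ are bounded and Hermitian, then

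$$E_{j-1}\tau e^{H+X}\le\tau\exp(H+\log E_{j-1}e^X)\le\tau\exp(H+E_{j-1}e^X-I).$$

The first inequality is Tropp's consequence [18] of Lieb's concavity theorem [14].

**(c)** (Kosem [12].) If $B_j\succeq0$, and $g\ge0$ is convex on $[0,\infty)$ with $g(0)=0$, then $\sum g(B_j)$ is weakly majorized by $g(\sum B_j)$. Thus $\tau f(\sum g(B_j))\le\tau f(g(\sum B_j))$ for every convex nondecreasing $f$.

The first lemma is the Cauchy–Schwarz argument of [5], applied to Tropp's supermartingale.

LEMMA 1. — *Let $a_j$ be bounded, Hermitian and $\mathcal F_{j-1}$-measurable, and let $K_j=2a_j+E_{j-1}e^{2(X_j-a_j)}-I$. Then $E\tau e^S\le\big(E\tau e^{\sum K_j}\big)^{1/2}$.*

*Proof.* — By (b), $\tau\exp\sum_{i\le j}(2X_i-K_i)$ is a supermartingale starting at 1. With $K=\sum K_j$, the convexity of $\varphi$ gives $\tau e^S\le(\tau e^{2S-K})^{1/2}(\tau e^K)^{1/2}$. Apply the Cauchy–Schwarz inequality. ∎

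Write $Y_j^\circ=Y_j-E_{j-1}X_j$ and $Q^\circ=\sum_j(Y_j^\circ)^2$.

LEMMA 2. — *Let $h(x)=g(x^2)$, with $g$ convex and nondecreasing on $[0,\infty)$. Then*

$$E\tau h(A)\le E\tau h(T),\qquad E\tau h(T-A)\le E\tau h(2T),\qquad E\tau h(\sqrt{Q^\circ})\le E\tau h(2T).$$

*Proof.* — The function $\tau h$ is convex and even, which gives the first two inequalities. For the third, let $\{Y_j'\}$ be a conditionally independent copy of $\{Y_j\}$, with sum $T'$. Put $W_j=Y_j-Y_j'$, and let $\varepsilon_j$ be independent signs. We have $Q^\circ\preceq E(\sum W_j^2\,|\,\mathcal G,\{Y_j\})$ and $\sum W_j^2=E_\varepsilon(\sum\varepsilon_jW_j)^2$. By (a) and the conditional symmetry of the $W_j$,

$$E\tau g(Q^\circ)\le E\tau h\Big(\sum\varepsilon_jW_j\Big)=E\tau h(T-T')\le E\tau h(2T).\qquad∎$$

In the next theorem, $\xi$ is always independent of the matrices.

THEOREM 1 A. — *Let $\Pi,\Pi'$ be independent Poisson variables of mean 2. Let the law of $\xi$ be the average of the point mass at 4 and the law of $4(\Pi-\Pi')$. Then, for every $d$ and every bounded adapted Hermitian sequence,*

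$$E\tau e^{S}\le\sqrt{E\tau e^{\xi T}}.\tag{2.1}$$

*If all $X_j\succeq0$, one may instead take $\xi$ to be twice a Poisson variable of mean 1.*

THEOREM 1 B. — *Let $\xi$ be a real random variable for which* (2.1) *holds for every $d$ and every bounded adapted sequence with $X_j\succeq0$. Then*

$$\liminf_{s\to\infty}\frac1s\log\log Ee^{s|\xi|}\ge1.$$

For a Poisson variable this limit equals 1. Bounded and Gaussian multipliers are therefore excluded.

*Proof of* A. — Apply Lemma 1 with $a_j=E_{j-1}X_j$. Since $e^x-1-x\le2(\cosh x-1)$, we have $\sum K_j\preceq2A+2\Gamma$, where

$$\Gamma=E\Big(\sum_j(\cosh2Y_j^\circ-I)\,\Big|\,\mathcal G\Big).$$

By convexity, $(E\tau e^S)^2\le\frac12E\tau e^{4A}+\frac12E\tau e^{4\Gamma}$, and $E\tau e^{4A}\le E\tau e^{4T}$. For the other term we use Jensen's inequality, then (c) with $g(t)=\cosh2\sqrt t-1$, and then Lemma 2:

$$E\tau e^{4\Gamma}\le E\tau e^{4(\cosh2\sqrt{Q^\circ}-I)}\le E\tau e^{4(\cosh4T-I)}=E\tau e^{4(\Pi-\Pi')T}.$$

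This proves (2.1).

If $X_j\succeq0$, take $a_j=0$. Jensen's inequality and (c) with $g(t)=e^{2t}-1$ give $E\tau e^{\sum K_j}\le E\tau\exp(e^{2T}-I)$, which is the second assertion. ∎

*Proof of* B. — We may assume that $Ee^{s|\xi|}$ is finite for all $s$. Fix an integer $a\ge2$ and put $\beta=(1+18/\sqrt a)^2$. Apply (2.1) to Example 2 with $m=ak$, multiplied by $\lambda>0$, and let $r\to\infty$. By (1.1),

$$\big(e^{\lambda}/(ak)\big)^k\le\big(Ee^{\beta\lambda|\xi|}\big)^{1/2}.$$

For large $\lambda$, take $k=\lfloor e^{\lambda-1}/a\rfloor$. The left side is then at least $e^k$, so the lower limit is at least $1/\beta$. Let $a\to\infty$. ∎

We now return to deterministic constants. In view of Example 1, we consider the two-sided inequality

$$E\tau\cosh S\le\sqrt{E\tau\cosh cT}.\tag{2.2}$$

For diagonal matrices it holds with $c=2$, by (0.1).

THEOREM 2. — *Let $c_d$ be the least $c\ge0$ for which* (2.2) *holds for all bounded adapted sequences of Hermitian $d\times d$ matrices. Let $c_d^+$ be the least such constant for positive semidefinite sequences. Both are finite, and as $d\to\infty$,*

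$$c_d\sim\frac{4\log d}{\log\log d},\qquad c_d^+\sim\frac{2\log d}{\log\log d}.$$

The proof needs two more lemmas. The first allows us to work with the expectation of $\log\tau e^S$.

LEMMA 3. — *Let $f,g$ be continuous real functions of $n$ Hermitian $d\times d$ matrices. Suppose that $Ef(X_1,\dots,X_n)\le Eg(Y_1,\dots,Y_n)$ for every bounded adapted sequence. Then $Ee^{f(X)}\le(Ee^{2g(Y)})^{1/2}$ for every such sequence.*

*Proof.* — We use the Donsker–Varadhan inequality $\int F\,d\nu\le\log\int e^Fd\mu+\mathcal H(\nu|\mu)$, where $\mathcal H$ is relative entropy. Let $Z=e^{f(X)}/Ee^{f(X)}$, $Z_j=E_jZ$, and $P'=Z\cdot P$ on $\mathcal G$. Put

$$h=\mathcal H(P'|P)=E'f(X)-\log Ee^{f(X)}.$$

Let $\mu_j'$ be the law of $X_j$ given $\mathcal F_{j-1}$ under $P'$. Relative entropy does not increase under measurable maps, so $\mathcal H(\mu_j'|\mu_j)\le E'(\log(Z_j/Z_{j-1})|\mathcal F_{j-1})$. Hence $E'\sum_j\mathcal H(\mu_j'|\mu_j)\le h$.

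Put $F=\log\int e^{2g}\,d(\otimes_j\mu_j)$. The hypothesis under $P'$, followed by two uses of the Donsker–Varadhan inequality, gives

$$2E'f(X)\le E'\int2g\,d(\otimes_j\mu'_j)\le E'F+h\le\log Ee^{F}+2h.$$

Since $Ee^F=Ee^{2g(Y)}$, this is the assertion. ∎

LEMMA 4. — *Let $d\ge2$, $L=\log2d$, $u>0$, $0<\varepsilon\le1$, and*

$$c=1+\frac{(1+\varepsilon)L}{u}+\frac{12ue^u+4}{\varepsilon}.\tag{2.3}$$

*Put $Q=\sum Y_j^2$ and $\Psi=\log\tau\cosh(c\sqrt Q)$. Then*

$$E\varphi(S)\le c^{-1}E\varphi(cT)+(1-c^{-1})E\Psi.$$

*Proof.* — *Step 1: truncation.* Let $Q_j=\sum_{i\le j}Y_i^2$, and define

$$R_j=\max(L/c,\|Q_j\|^{1/2}),\qquad b_j=(1+\varepsilon)E(R_{j-1}|\mathcal G),\qquad\psi=E(\Psi|\mathcal G).$$

The sequence $b_j$ is positive and nondecreasing, and $b_j$ is $\mathcal F_{j-1}$-measurable. Since $\Psi\ge\max(0,c\|Q\|^{1/2}-L)$, we have

$$R_n-R_0\le\Psi/c,\qquad b_n\le(1+\varepsilon)(L+\psi)/c.\tag{2.4}$$

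Put

$$\hat X_j=X_j\min(1,b_j/\|X_j\|),\qquad v_j=E_{j-1}\hat X_j^2,\qquad \delta_j=E_{j-1}\|X_j-\hat X_j\|,$$

and define $\hat Y_j$ from $Y_j$ in the same way.

Given $\mathcal G$, the event $\{R_{j-1}\le b_j\}$ is independent of $Y_j$. By Markov's inequality its probability is at least $\varepsilon/2$. On this event,

$$R_j-R_{j-1}\ge(\|Y_j\|-b_j)_+=\|Y_j-\hat Y_j\|,\qquad R_j\le2\max(b_j,\|Y_j\|).$$

The second inequality implies $\hat Y_j^2/b_j\preceq2Y_j^2/R_j$. Taking conditional expectations and summing, we obtain

$$\sum_j\delta_j\le\frac{2\psi}{\varepsilon c},\qquad W:=\sum_j\frac{v_j}{b_j}\preceq\frac4\varepsilon E(B|\mathcal G),\quad\text{where } B=\sum_j\frac{Y_j^2}{R_j}.\tag{2.5}$$

*Step 2: the variance term.* We claim that, for every $\rho\succeq0$ with $\tau\rho=1$,

$$\tau(\rho B)\le6(\Psi+D(\rho))/c.\tag{2.6}$$

If $R_n>2R_0$, summation by parts and (2.4) give

$$\|B\|\le R_n+\sum_{j<n}R_j^2\big(R_j^{-1}-R_{j+1}^{-1}\big)\le2R_n\le4(R_n-R_0)\le4\Psi/c.$$

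If $R_n\le2R_0$, the spectrum of $c\sqrt Q$ lies in $[0,2L]$. From $\tanh s\ge s/(1+s)$ we get $\log\cosh s\ge s^2/(2+2s)\ge s^2/(6L)$ on this interval. Thus

$$cB\preceq c^2Q/L\preceq6\log\cosh(c\sqrt Q),$$

and the Gibbs formula gives (2.6).

*Step 3: the martingale term.* We use a decreasing parameter, as in the method of exponential weights [1, Section 2.3]. Let $\lambda_j=u/b_j$, $\kappa=ue^u/2$, and

$$Z_j=\sum_{i\le j}\big(\hat X_i-E_{i-1}\hat X_i-\kappa v_i/b_i\big).$$

Since $e^x\le1+x+e^ux^2/2$ for $x\le u$, fact (b) yields $E_{j-1}\tau e^{\lambda_jZ_j}\le\tau e^{\lambda_jZ_{j-1}}$. By Jensen's inequality,

$$E_{j-1}\varphi(\lambda_jZ_j)/\lambda_j\le\varphi(\lambda_jZ_{j-1})/\lambda_j.$$

The right side is zero for $j=1$. For $j>1$ it is at most $\varphi(\lambda_{j-1}Z_{j-1})/\lambda_{j-1}$, by (a). Hence

$$E\big[\varphi(\lambda_nZ_n)/\lambda_n\big]\le0.\tag{2.7}$$

*Step 4: conclusion.* We have

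$$S\preceq Z_n+\kappa W+A+\sum_j\big(\delta_j+\|X_j-\hat X_j\|\big)I.$$

Let $\rho=e^S/\tau e^S$, which is $\mathcal G$-measurable, and let $D=D(\rho)\le L$. Then $\varphi(S)=\tau(\rho S)-D$. The Gibbs formula and (2.4)–(2.6) give

$$\tau(\rho Z_n)\le\frac{\varphi(\lambda_nZ_n)+D}{\lambda_n}\le\frac{\varphi(\lambda_nZ_n)}{\lambda_n}+\frac{(1+\varepsilon)L}{cu}(D+\psi),$$

$$\kappa\,\tau(\rho W)\le\frac{12ue^u}{\varepsilon c}(D+\psi),\qquad\tau(\rho A)\le\frac{E(\varphi(cT)|\mathcal G)+D}{c}.$$

By (2.5), the remaining sum has expectation at most $4E\psi/(\varepsilon c)$. Add these estimates, take expectations and use (2.7). By (2.3), the total coefficient of $ED$ is negative and that of $E\psi$ is $1-c^{-1}$. ∎

*Proof of Theorem* 2. — *Upper bounds.* Lemmas 3 and 4, together with the inequality of the means, give

$$(E\tau e^S)^2\le c^{-1}E(\tau e^{cT})^2+(1-c^{-1})E(\tau\cosh c\sqrt Q)^2.$$

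Apply this to $X_j\oplus(-X_j)$, so that now $L=\log4d$. Since $(\tau\cosh H)^2\le\tau\cosh2H$, we get

$$(E\tau\cosh S)^2\le\max\big(E\tau\cosh2cT,\ E\tau\cosh2c\sqrt Q\big).\tag{2.8}$$

If $X_j\succeq0$, then $Q$ is weakly majorized by $T^2$, by (c). So the maximum equals its first entry, and $c_d^+\le2c$.

In general, apply (2.8) to $\lambda(X_j-E_{j-1}X_j)$ and use Lemma 2. For all $\lambda>0$,

$$E\tau\cosh\lambda(S-A)\le\sqrt{E\tau\cosh4c\lambda T}.$$

Lemma 2 also gives $E\tau\cosh\lambda A\le\sqrt{E\tau\cosh2\lambda T}$. Take $\theta=1/(2c+1)$ and write

$$S=(1-\theta)\frac{S-A}{1-\theta}+\theta\,\frac A\theta.$$

By convexity, $c_d\le4c+2$.

For large $d$, choose $u=\log L-4\log\log L$ and $\varepsilon=1/\log L$. Then (2.3) gives $c\sim\log d/\log\log d$.

*Lower bounds.* Let $\Lambda=\log d$ be large. Take Example 2 with $m=\lceil\Lambda\rceil$, $r=\lceil\Lambda^4\rceil$, and the largest $k$ such that $rm^k\le d$. Then $k\sim\Lambda/\log\Lambda$ and $k/m\to0$. Pad the matrices with zeros to size $d$, append the term $-I/2$, and multiply all terms by $\Lambda$.

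Now $\|S\|=\Lambda(k-\frac12)$ and $\|T\|\le\Lambda^2$. By (1.1), $\|T\|\le\Lambda(\frac12+o(1))$ outside an event of probability at most $ke^{-r}$. The upper bound shows that $c_d\le\Lambda$, so (2.2) gives

$$\frac{e^{\Lambda(k-1/2)}}{2d}\le\Big(e^{c_d\Lambda(1/2+o(1))}+ke^{\Lambda^3-\Lambda^4}\Big)^{1/2}.$$

Hence $c_d\ge(4-o(1))k$. If the term $-I/2$ is omitted, the typical bound becomes $\|T\|\le\Lambda(1+o(1))$, and the same calculation gives $c_d^+\ge(2-o(1))k$. ∎

## 3. AN APPLICATION TO MOMENTS

Write $\|H\|_p=(E\tau|H|^p)^{1/p}$. In this section $C$ denotes an absolute constant, which may change from line to line.

THEOREM 3. — *Let $\gamma_p$ be the least constant such that $\|S\|_p\le\gamma_p\|T\|_p$ for every $d$ and every bounded adapted Hermitian sequence. For $p\ge4$,*

$$C^{-1}\frac p{\log p}\le\gamma_p\le C\frac p{\log p}.$$

We first apply Lemma 1 to martingales of bounded variance. The resulting estimate is of the same kind as Minsker's bounds in terms of effective rank [15].

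LEMMA 5. — *Let $M=\sum d_j$ be a sum of Hermitian martingale differences with $\|d_j\|\le1$ and $V=\sum E_{j-1}d_j^2\preceq I$. Then, for $q\ge2$,*

$$\|M\|_q^q\le(2eq/\log q)^q\,\|M\|_2^2.$$

*Proof.* — Let $\lambda=\frac12\log q$. Expanding the exponential gives $E_{j-1}e^{\pm2\lambda d_j}-I\preceq qE_{j-1}d_j^2$. By Lemma 1,

$$E\tau\cosh\lambda M\le E\tau e^{qV}\le1+e^qE\tau V=1+e^q\|M\|_2^2.$$

It remains to note that $(|y|/q)^q\le\cosh y-1$. Indeed, the left side is at most $y^2/2$ when $|y|\le q$, and at most $e^{|y|/e}$ when $|y|>q\ge2$. ∎

PROPOSITION 2. — *Let $\{X_j\}$ be a bounded Hermitian martingale difference sequence, and let $V=\sum E_{j-1}X_j^2$. For $p\ge4$,*

$$\|S\|_p\le C\frac p{\log p}\Big(E\tau V^{p/2}+\sum_j\|X_j\|_p^p\Big)^{1/p}.$$

*Proof.* — The differences $X_j-Y_j$ are conditionally symmetric for the filtration $\mathcal F_j\vee\sigma(Y_1,\dots,Y_j)$. Their conditional variances add up to $2V$, and $\|X_j-Y_j\|_p\le2\|X_j\|_p$. Also $S=E(S-T|\mathcal G)$. We may therefore assume that the $X_j$ are conditionally symmetric.

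*Step 1: stopping at level $t$.* For $t\in2^{\mathbb Z}$, put

$$X_j^t=X_j1_{[0,t]}(|X_j|),\qquad v_j^t=E_{j-1}(X_j^t)^2,\qquad V_j^t=\sum_{i\le j}v_i^t.$$

We use Cuculescu's projections [4]. Let $q_0^t=I$. Let $q_j^t$ be the spectral projection for $[0,t^2]$ of $q_{j-1}^tV_j^tq_{j-1}^t$, regarded as an operator on the range of $q^t_{j-1}$.

The projections $e_j=q_{j-1}^t-q_j^t$ are mutually orthogonal. We have

$$q_{j-1}^tV_j^tq_{j-1}^t=q_j^tV_j^tq_j^t+e_jV_j^te_j,\qquad t^2e_j\preceq e_jV_j^te_j\preceq2t^2e_j,$$

where the last inequality uses $v_j^t\preceq t^2I$. Telescoping gives

$$\sum_jq_{j-1}^tv_j^tq_{j-1}^t=q_n^tV_n^tq_n^t+\sum_je_jV_j^te_j\preceq2t^2I.\tag{3.1}$$

Moreover, $t^2\tau(I-q_n^t)\le\tau((I-q_n^t)V)$. Subtracting half of the left side from both sides, we get

$$\tau(I-q_n^t)\le2t^{-2}\,\tau(V-t^2/2)_+.\tag{3.2}$$

*Step 2: the dyadic pieces.* Let $S^t=\sum_jq_{j-1}^tX_j^tq_{j-1}^t$ and $\Delta_t=S^{2t}-S^t$. Since $\|S^t\|\le nt$, and $S^t=S$ for large $t$, we have $S=\sum_t\Delta_t$.

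Writing $q=q_{j-1}^{2t}$ and $q'=q_{j-1}^t$, the martingale differences of $\Delta_t$ are

$$d_j=qX_j^{2t}q-q'X_j^tq'=q(X_j^{2t}-X_j^t)q+(q-q')X_j^tq+q'X_j^t(q-q').$$

The first expression and (3.1) give

$$\|d_j\|\le3t,\qquad\sum_jE_{j-1}d_j^2\preceq20t^2I.\tag{3.3}$$

Put $N(H,s)=E\tau1_{(s,\infty)}(|H|)$. The second expression gives

$$E\tau d_j^2\le12t^2N(X_j,t)+6E\tau\big((q-q')v_j^t(q-q')\big).$$

Let $f$ be the projection onto the sum of the ranges of $I-q_n^t$ and $I-q_n^{2t}$. The matrix $\sum_j(q-q')v_j^t(q-q')$ is supported on $f$. By (3.1), it is dominated by

$$2\sum_j(qv_j^{2t}q+q'v_j^tq')\preceq20t^2I.$$

By (3.2), $\tau f\le3t^{-2}\tau(V-t^2/2)_+$. Hence

$$\|\Delta_t\|_2^2\le12t^2\sum_jN(X_j,t)+360\,E\tau(V-t^2/2)_+.$$

Set $a_t=t^{p-2}\|\Delta_t\|_2^2$. Summing the geometric series in $t$, we obtain

$$\sum_ta_t\le24\sum_j\|X_j\|_p^p+360\cdot2^{p/2}E\tau V^{p/2}.\tag{3.4}$$

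*Step 3: summation.* Let $K=20ep/\log p$. By (3.3), Lemma 5 applies to $\Delta_t/(5t)$ with exponent $2p$. It gives

$$\|\Delta_t\|_{2p}\le Kt^{1/2}a_t^{1/(2p)}.$$

Weyl's inequalities for singular values imply $N(H+H',2s)\le N(H,s)+N(H',s)$. For $s\in2^{\mathbb Z}$, split $S$ into the terms with $t\le s$ and those with $t>s$. Chebyshev's inequality, with exponents $2p$ and 2 respectively, yields

$$s^pN(S,2Ks)\le\Big(\sum_{t\le s}(t/s)^{1/2}a_t^{1/(2p)}\Big)^{2p}+\Big(\sum_{t>s}(s/t)^{p/2-1}a_t^{1/2}\Big)^2.$$

The two kernels have sums at most 4 and 1, since $p\ge4$. By Young's convolution inequality,

$$\|S\|_p^p\le\sum_s(4Ks)^pN(S,2Ks)\le(4K)^p(4^{2p}+1)\sum_ta_t.$$

Together with (3.4), this proves the proposition. ∎

*Proof of Theorem* 3. — For any adapted sequence, the $X_j-Y_j$ are martingale differences for the enlarged filtration above, with total conditional variance $V=2E(Q^\circ|\mathcal G)$. By Jensen's inequality and (c),

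$$E\tau V^{p/2}\le2^{p/2}E\tau(Q^\circ)^{p/2},\qquad\sum_j\|X_j-Y_j\|_p^p\le2^p\sum_j\|Y_j^\circ\|_p^p\le2^pE\tau(Q^\circ)^{p/2}.$$

Lemma 2 gives $E\tau(Q^\circ)^{p/2}\le2^p\|T\|_p^p$. Proposition 2 now yields $\|S-T\|_p\le C(p/\log p)\|T\|_p$, and the upper bound follows.

For the lower bound, take Example 2 with $k=\lfloor p/\log p\rfloor$ and $m=324k$. Then

$$\|S\|_p\ge k(324k)^{-k/p}\ge C^{-1}p/\log p,$$

while (1.1) gives $\|T\|_p^p\le4^p+k^{p+1}e^{-r}$. Let $r\to\infty$. ∎
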